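# PROFILING BELOW THE FOURTH-ROOT RATE: INFORMATION BOUNDS FOR NON-SMOOTH VARYING COEFFICIENT MODELS WITH ROUGH DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the regression function $\theta_1(X)+\theta_2(X)g(Z)$, where $X$ has dimension $d$, the coefficients are Hölder of order $s$, $\theta_2$ is positive and bounded away from zero, and the errors are sub-Gaussian. The design density is only assumed to be bounded above and below. The function $g$ ranges over a bounded, nondegenerate family with polynomial covering numbers, which need not be smooth in any sense. We introduce an explicit information functional, and a profile estimator that separates two members of the family when their information exceeds a multiple of $\log n$. If $s\le1$ or $s\ge d/2$, no method separates nearby members whose information is polynomially small. For the change point family $(z-\beta)_+^\lambda$ we find the minimax exponent for $\beta$, for all $s$ and $d$ when $\lambda\le1$, and for $s\le1$ or $s\ge d/2$ when $\lambda>1$. It has six regimes and is attained without knowledge of $\lambda$. For all $s$ and $d$, the exponent available with known coefficients is attainable if and only if $s\ge d/2$ when $\lambda>1/2$, and if and only if $s\ge d\lambda/(2\lambda+1)$ when $\lambda\le1/2$.

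*Key words and phrases:* Change points, minimax rates, non-regular estimation, profile methods, random design, semiparametric estimation, varying coefficient model.

## 1. Introduction

Suppose that $(X_i,Z_i,Y_i)$ $(i=1,\ldots,n)$ are independent copies of $(X,Z,Y)$, where $X\in[0,1]^d$ and

$$Y=\theta_{01}(X)+\theta_{02}(X)g_0(Z)+\epsilon,\qquad E(\epsilon|X,Z)=0. \tag{1}$$

Here $g_0$ belongs to a known family $\mathcal G$, and $\theta_0=(\theta_{01},\theta_{02})$ is a nuisance function. We ask how well $g_0$ can be estimated when the family is not smooth and $\theta_0$ cannot be estimated accurately.

The leading example is the change point family

$$g(z)=(z-\beta)_+^{\lambda},\qquad \lambda>0. \tag{2}$$

In toxicology $Z$ is a dose, $\beta$ is the largest safe dose, and the baseline response and sensitivity depend on individual characteristics $X$.

Van Keilegom and Carroll (2007) showed that undersmoothed backfitting and profiling share a root-$n$ normal limit for a wide class of non-smooth criteria, and applied this to (1)–(2) with $\lambda=d=1$. Like Severini and Wong (1992) and Chen, Linton and Van Keilegom (2003), they need a nuisance estimator that converges faster than $n^{-1/4}$. For Hölder functions of order $s$ this means $s>d/2$. Three questions remain. Does this condition belong to the two methods or to the problem? What is the best rate when it fails? What replaces it when $\lambda\le1/2$, so that the Fisher information is infinite?

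We study these questions when no smoothness is assumed for the design density. Our main result is that, for $s\le1$ or $s\ge d/2$, and hence for every $s$ when $d\le2$, one explicit functional governs the problem up to factors $n^{o(1)}$. It is an expectation over three values of $Z$, and it involves no derivatives of the family.

For (2) with $\lambda>1/2$, every estimator is polynomially slower than $n^{-1/2}$ once $s<d/2$. For instance, when $\lambda=d=1$ and $s<1/2$, the minimax rate is

$$n^{-s(s+2)/(3s+1)+o(1)}.$$

For $\lambda\le1/2$, the exponent for known $\theta_0$ persists down to $s=d\lambda/(2\lambda+1)$ and no further. The critical nuisance rate is then $n^{-\lambda/(4\lambda+1)}$ rather than $n^{-1/4}$.

With constant coefficients, models such as (2) are classical; see Feder (1975), Ibragimov and Has'minskii (1981) and Döring and Jensen (2015). Delsol and Van Keilegom (2020) give sufficient conditions for non-standard limits in the presence of a nuisance function. Minimax theory at low smoothness has concentrated on smooth functionals such as treatment effects and variances. Robins, Li, Tchetgen and van der Vaart (2008) use close pairs of design points, and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) use priors that couple the design with the regression function. The boundary $d/2$ appears for treatment effects, conditionally on the design, in Armstrong and Kolesár (2021).

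The work closest to ours in technique concerns variance estimation. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) combine close pairs with local interpolation. Aronow and Lopatto also match moments by writing design-dependent interpolants as mixtures of products, and they reweight their priors by the total mass of the density. We use these ideas. Our estimator follows the testing approach of Le Cam (1973), Birgé (1983) and Yatracos (1985), with tests between convex sets as in Goldenshluger, Juditsky and Nemirovski (2015). What is new is the information functional, the lower bound for arbitrary non-smooth families with an unknown slope function, and the resulting rates for (2).

Section 2 states the general results and Section 3 applies them. Appendices A, B and C contain the proofs for the upper bound, the lower bound and the change point model, respectively.

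## 2. Main Results

For $s>0$, let $\|\theta\|_s$ be the largest supremum norm of the partial derivatives of $\theta$ of order at most $\lceil s\rceil-1$, plus the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of those of top order. For a pair of functions take the larger norm. Fix $M>1$ and a probability measure $Q$ on the space in which $Z$ takes its values. We use the following conditions.

**(A1)** $(X,Z)$ has an unknown density $f$ with respect to $dx\,Q(dz)$, with $1/M\le f\le M$. Also, $E(e^{t\epsilon}|X,Z)\le e^{Mt^2/2}$ for all $t$.

**(A2)** $\theta_0\in\Theta=\{\theta=(\theta_1,\theta_2):\|\theta\|_s\le M,\ \theta_2\ge1/M\}$.

**(A3)** The members of $\mathcal G$ are measurable with values in $[0,1]$, their variances under $Q$ are bounded away from zero, and the $\delta$-covering number of $\mathcal G$ in $L_1(Q)$ is bounded by a polynomial in $1/\delta$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $f$, $\theta_0$ or the members of $\mathcal G$ involved, and $n$ is sufficiently large. Put

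$$a=\frac sd,\qquad m=\frac d{\min(s,1)},\qquad p(t)=\min(1,n^a|t|)^m,\qquad \Phi(t,u)=t^2p(t)p(t/u),$$

with $p(t/0)=1$. For $g,\tilde g\in\mathcal G$, write $G_i=g(Z_i)$, $\tilde G_i=\tilde g(Z_i)$ and

$$S=S_{123}=(G_2-G_3)\tilde G_1+(G_3-G_1)\tilde G_2+(G_1-G_2)\tilde G_3 .$$

With $Z_1,Z_2,Z_3$ drawn independently from $Q$, define the *information*

$$J_n(g,\tilde g)=nE\Big\{S^2\,p(S)\,p\Big(\frac S{G_1-G_2}\Big)\Big\}=nE\,\Phi(S,G_1-G_2). \tag{3}$$

Let $J_n^*$ be the same quantity with $m$ replaced by $d/s$. Then $J_n^*=J_n$ if $s\le1$.

To interpret (3), note that $ES^2=6\,\mathrm{var}(G_1)\min_{c_0,c_1}E(\tilde G_1-c_0-c_1G_1)^2$. Without the factors $p$, (3) is therefore the usual population profile least squares distance. Now consider the contrast $(G_2-G_3)Y_1+(G_3-G_1)Y_2+(G_1-G_2)Y_3$. It removes constant coefficients under $g$ and leaves a signal of order $S$ under $\tilde g$. For $s\le1$, its bias is of order $|X_1-X_2|^s+|G_1-G_2||X_3-X_2|^s$. Up to constants, the two factors $p$ are the probabilities that $X_2$ has neighbors close enough to keep these two terms below the signal.

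We next define the estimator. Let $\mathcal G_n\subset\mathcal G$ be an $n^{-2}$-net in $L_1(Q)$ of polynomial size. Let $\mu(g,\theta)\in\mathbb R^n$ have entries $\theta_1(X_i)+\theta_2(X_i)g(Z_i)$. The sets $\mathcal M(g)=\{\mu(g,\theta):\theta\in\Theta\}$ are compact and convex. Let $\mathrm{dist}_n(g,\tilde g)$ be the Euclidean length of the shortest vector in $\mathcal M(\tilde g)-\mathcal M(g)$. Let $\mathcal U$ consist of the unit vectors in the directions of the nonzero shortest vectors, for $g,\tilde g\in\mathcal G_n$. With $\mathbf Y=(Y_1,\ldots,Y_n)^T$, set

$$L_n(g,\theta)=\max_{u\in\mathcal U\cup\{0\}}|u^T\{\mathbf Y-\mu(g,\theta)\}|,$$

and let $\hat g$ minimize the profile criterion $\min_{\theta\in\Theta}L_n(g,\theta)$ over $\mathcal G_n$.

**Theorem 2.1.** *Assume* (A1)–(A3). *For all $s$ and $d$, with probability at least $1-C/n$,*

$$J_n(g_0,\hat g)\le C\log n .$$

**Theorem 2.2.** *Assume* (A3), *and let the errors be standard normal and independent of $(X,Z)$. Let $g_n,\tilde g_n\in\mathcal G$ satisfy $\|g_n-\tilde g_n\|_{L_2(Q)}\to0$ and $J_n^*(g_n,\tilde g_n)\le n^{-\eta}$ for some $\eta>0$. Then, for any test of $g_0=g_n$ against $g_0=\tilde g_n$, the two error probabilities, each maximized over the $(f,\theta_0)$ in* (A1)–(A2), *sum to at least $1-o(1)$. If $s\le1$ or $s\ge d/2$, the same holds with $J_n$ in place of $J_n^*$.*

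For a bounded pseudometric $\varrho$ on $\mathcal G$, define a modulus in the manner of Donoho and Liu (1991) by $\omega_n(t)=\sup\{\varrho(g,\tilde g):J_n(g,\tilde g)\le t\}$.

**Corollary 2.3.** *Assume* (A1)–(A3), *and that $s\le1$ or $s\ge d/2$. Assume that $\mathcal G$ is identified, in that $ES^2\to0$ along a sequence of pairs implies $\|g-\tilde g\|_{L_2(Q)}\to0$. Then $\varrho(\hat g,g_0)\le\omega_n(C\log n)$ with probability at least $1-C/n$. For every $\eta>0$, every estimator has error at least $\omega_n(n^{-\eta})/3$ with probability at least $1/2-o(1)$ at some distribution in the model.*

This follows from the two theorems, because $ES^2\le n^{-2a}+J_n/n$.

The results concern rates. We do not obtain limit distributions or close the $n^{o(1)}$ gap, and the estimator uses $s$, $M$ and $Q$. The lower bound holds for every $M>1$, so an arbitrarily small uncertainty about $f$ is enough, but it does not apply when $f$ is known to be smooth.

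## 3. Applications

### 3.1. Varying coefficient change point model

Let $Q$ be uniform on $[0,1]$. Let $\mathcal G$ be the family (2), with $(\beta,\lambda)\in[\beta_-,\beta_+]\times[\lambda_-,\lambda_+]$, where $0<\beta_-<\beta_+<1$ and $0<\lambda_-\le\lambda_+<\infty$. Condition (A3) holds. If $\theta_0$ is known, the best exponent for $\beta$ is $\max\{1/2,1/(2\lambda+1)\}$, because a shift by $\Delta$ has squared $L_2$ length of order $\Delta^{\min(2,2\lambda+1)}$, up to a logarithm at $\lambda=1/2$. We call this the oracle exponent.

Put $\lambda_1=(m+1)/(m+2)$ and $\lambda_2=(2m+1)/(m+2)$, and define $\rho=\rho(\lambda)$ as follows.

| | Range of $\lambda$ | Range of $a=s/d$ | $\rho$ |
|---|---|---|---|
| I | $\lambda\ge1/2$ | $a\ge1/2$ | $1/2$ |
| II | $\lambda\le1/2$ | $a\ge\lambda/(2\lambda+1)$ | $1/(2\lambda+1)$ |
| III | $\lambda\le\lambda_1$ | $a<\lambda/(2\lambda+1)$ | $(1+ma)/(2\lambda+1+m\lambda)$ |
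| IV | $1/2<\lambda\le\lambda_1$ | $\lambda/(2\lambda+1)\le a<1/2$ | $a+(1-2a)(1-\lambda)$ |
| V | $\lambda_1<\lambda\le\lambda_2$ | $a<1/2$ | $a+(1-2a)/(2\lambda+1+m\lambda)$ |
| VI | $\lambda>\lambda_2$ | $a<1/2$ | $a+(1-2a)/(2m+2)$ |

**Theorem 3.1.** *Assume* (A1)–(A2) *in model* (1)–(2), *and let $\hat\beta$ be the change point of $\hat g$.*

(i) *For all $s$, $d$ and $\lambda_0$, we have $|\hat\beta-\beta_0|\le Cn^{-\rho(\lambda_0)}\log n$ with probability at least $1-C/n$.*

(ii) *Suppose that $\lambda_0\le1$, or $s\le1$, or $s\ge d/2$. For every $\eta>0$, even with $\lambda_0$ known and standard normal errors,*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\beta_0,\theta_0,f}P\{|\check\beta-\beta_0|\ge n^{-\rho(\lambda_0)-\eta}\}\ge1/2,$$

*where the infimum is over all estimators.*

(iii) *In the remaining case, $\lambda_0>1$ and $1<s<d/2$, the bound in* (ii) *holds with $\rho$ computed from $m=d/s$. This value is less than $1/2$.*

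*Hence, for all $s$, $d$ and $\lambda_0$, the oracle exponent is attainable exactly in regimes* I *and* II.

The exact exponent is left open only in case (iii), which requires $d\ge3$. The ordinary kink, $\lambda=1$, lies in regime V whenever $s<d/2$. Its exponent is $s(s+2d)/\{d(3s+d)\}$ for $s\le1$, and $(d+s+sd)/\{d(d+3)\}$ for $s>1$.

The regimes differ in which doses are informative. Write $\Delta=n^{-\rho}$. In II and III the information lies within distance of order $\Delta$ of the change point. In IV it lies at distance $n^{2a-1}$, and in V at distance $n^a\Delta$. In I and VI it is spread over the whole range above the change point.

### 3.2. Models with two exposures

Let $Q$ be uniform on $[0,1]^2$, and let the effective dose be $z^{(1)}+\beta z^{(2)}$, where $\beta\in[0,1]$ is a relative potency. Assume (A1)–(A2), and write $\Delta=|\beta-\tilde\beta|$.

If $g(z)=I(z^{(1)}+\beta z^{(2)}>1/2)$, then $|S|\in\{0,1\}$, and $J_n=nP(S\ne0)\asymp n\Delta$. Theorem 2.1 gives the rate $n^{-1}\log n$ for every $s>0$.

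If $g(z)=(z^{(1)}+\beta z^{(2)})/2$, the family is regular. Let $s\le1$ and $s<d/2$, so that $m>2$, and put $t=\min(1,n^a\Delta)$. Since $|S|\le C\Delta$ and $G_1-G_2$ has a bounded density, $J_n\le Cn\Delta^2t^{m+1}$. The reverse bound holds because the event $\{|G_1-G_2|\le ct,\ |S|\ge c\Delta\}$ has probability of order $t$ for small $c$. By Corollary 2.3, the minimax exponent is $a+(1-2a)/(m+3)$.

## Appendix A. Proofs for the Upper Bound

The function $\Phi(t,u)$ is nondecreasing in $|t|$ and nonincreasing in $|u|$. Multiplying either argument by a constant changes it by at most a constant factor. In particular, $\Phi(t+t',u)\le C\{\Phi(t,u)+\Phi(t',u)\}$. Also, $\Phi(ut,u)\le\Phi(t,1)$ for $|u|\le1$. Both partial derivatives are bounded by $(2m+2)|t|$, so $\Phi$ is Lipschitz on $[-1,1]^2$, uniformly in $n$.

The weights in $S$ annihilate $1$ and $g$. Hence, for $D=\tilde g-c_0-c_1g$ and $D_i=D(Z_i)$,

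$$S_{123}=(G_2-G_3)(D_1-D_2)+(G_1-G_2)(D_3-D_2). \tag{4}$$

**Lemma A.1.** *Assume* (A1)–(A3), *and let $J=J_n(g,\tilde g)$. Then $P\{\mathrm{dist}_n^2(g,\tilde g)<cJ\}\le2e^{-cJ}$.*

**Proof.** For $\theta,\tilde\theta\in\Theta$, the pair $v=(\theta_1-\tilde\theta_1,\theta_2)/\tilde\theta_2$ satisfies $\|v\|_s\le C_0$. Therefore

$$\mathrm{dist}_n^2(g,\tilde g)\ge M^{-2}\min_{\|v\|_s\le C_0}\sum_i\{\tilde G_i-v_1(X_i)-v_2(X_i)G_i\}^2. \tag{5}$$

Partition $[0,1]^d$ into cubes of side of order $n^{-1/d}$. Let $\mathcal P$ be the polynomials of degree less than $s$, and let $k=2\dim\mathcal P$. For $k+3$ points in one cube, define

$$T=\min_{\|v\|_s\le C_0}\ \max_{i\le k+3}|\tilde G_i-v_1(X_i)-v_2(X_i)G_i|\in[0,1].$$

Rescale the cube to $[0,1]^d$, with coordinate $u$. We claim that $ET^2\ge cJ/n$ when the points $(u_i,Z_i)$ are independent with law $du\,Q(dz)$.

Form the vector of the $k$ products of a monomial in $\mathcal P$ with $1$ or $g(z)$. It is bounded, and by (A3) its second moment matrix $\Sigma$ satisfies $\Sigma\ge cI$. Let $\Xi$ be the $k\times k$ matrix of its values at points $4,\ldots,k+3$. Since $E(\det\Xi)^2=k!\det\Sigma$, we have $\|\Xi^{-1}\|\le C$ with probability at least $c$.

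Condition on $k$ such points. Let $P=(P_1,P_2)\in\mathcal P^2$ satisfy $P_1(u)+P_2(u)g(z)=\tilde g(z)$ at each of them, and let $L$ be the Euclidean norm of the nonconstant coefficients of $P$.

Let $v$ attain $T$, and put $\sigma=\min(s,1)$. In the coordinate $u$, the Taylor remainder of $v$ has supremum norm and $\sigma$-Hölder constant at most $Cn^{-a}$. By the bound on $\Xi^{-1}$, the same two quantities for $v-P$ are at most $C(T+n^{-a})$. Applying the weights in $S$ to $\tilde G_i-v_1(u_2)-v_2(u_2)G_i$ gives

$$|S|\le CT+C(n^{-a}+L)\{|u_1-u_2|^\sigma+|G_1-G_2||u_3-u_2|^\sigma\}. \tag{6}$$

Moreover, $R=\tilde G_1-P_1(u_1)-P_2(u_1)G_1$ satisfies $|R|\le C(T+n^{-a})$ and $ER^2\ge E\,\mathrm{var}(R|Z_1)\ge cL^2$.

If $L>C_1n^{-a}$ with $C_1$ large, it follows that $L^2\le CET^2$. Then (6) gives $J/n\le ES^2\le CET^2$. If $L\le C_1n^{-a}$, then (6) gives $T\ge c|S|$ whenever both terms in braces are at most a small multiple of $n^a|S|$. Given $Z_1,Z_2,Z_3$, this has probability at least $c\,p(S)p\{S/(G_1-G_2)\}$. The claim follows in both cases.

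Each cube contains at least $k+3$ observations with probability at least $c$. By the bounded differences inequality, at least $cn$ cubes do so, except with probability $e^{-cn}$. Condition on the cube to which each observation belongs, and use the first $k+3$ observations in each such cube. The resulting variables $T^2$ are independent, and by (A1) and the claim each has mean at least $cJ/n$. The multiplicative Chernoff bound, (5) and $J\le n$ complete the proof. ∎

**Proof of Theorem 2.1.** Choose $g_*\in\mathcal G_n$ within $n^{-2}$ of $g_0$. By Markov's inequality, $|\mu(g_*,\theta_0)-\mu(g_0,\theta_0)|\le1$ with probability at least $1-C/n$. The set $\mathcal U$ has polynomial size and depends only on the design. Hence (A1) gives $L_n(g_*,\theta_0)\le C(\log n)^{1/2}$ with probability at least $1-C/n$.

Let $\hat\theta$ minimize $L_n(\hat g,\cdot)$. If $\mathrm{dist}_n(g_*,\hat g)>0$, let $u\in\mathcal U$ be the corresponding direction. By convexity,

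$$\mathrm{dist}_n(g_*,\hat g)\le u^T\{\mu(\hat g,\hat\theta)-\mu(g_*,\theta_0)\}\le2L_n(g_*,\theta_0).$$

Apply Lemma A.1 and a union bound to those $g\in\mathcal G_n$ for which $J_n(g_*,g)$ exceeds a large multiple of $\log n$. This yields $J_n(g_*,\hat g)\le C\log n$ with probability at least $1-C/n$. Since $\Phi$ is Lipschitz, $|J_n(g_0,\hat g)-J_n(g_*,\hat g)|\le C/n$. ∎

## Appendix B. Proofs for the Lower Bound

We first show that certain nuisance functions chosen *after* seeing the design can be imitated by priors chosen before sampling. We then construct such functions.

Fix $\gamma\in(0,1)$ and an integer $K>1/\gamma$; constants may now depend on both. Put $\tau=n^{-\gamma}$. Let $\ell$ and $h_*$ be powers of two with $n\ell^d\asymp\tau$ and $h_*\asymp n^{-3}$. Partition $[0,1]^d$ into $N=\ell^{-d}$ cubes $I_b$. Let $U_b$ be the closed concentric cube of side $5\ell$, and let $V_b$ be the space of pairs $v=(v_1,v_2)$ that vanish outside $U_b$, with norm $\|\cdot\|_s$.

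Write $w_i=(x_i,z_i)$, and let $W$ be the whole design. Let $\mathcal E$ be the event that each $U_b$ contains at most $K$ of the $X_i$, and that $|X_i-X_j|>2h_*$ for $i\ne j$. Uniformly over $f\le2$,

$$P(\mathcal E^c)\le CN\tau^{K+1}+Cn^2h_*^d\to0.$$

A function of $(w_1,\ldots,w_k)$, with values in $\mathbb R$ or $V_b$, has *cost* at most $A$ if it is a mixture of functions $v\prod_ia_i(w_i)$, with $|a_i|\le1$ and $v$ of norm at most one, under a signed measure of total variation at most $A$. All our mixtures are measurably indexed by Euclidean parameters. We need three facts.

* Cost is subadditive and submultiplicative. A real function of one point has cost at most its supremum norm.
* If $\psi$ is smooth and compactly supported, then $\psi[\{T(w_i)-T(w_j)\}/h]$ has cost at most $C_\psi$, for every measurable Euclidean-valued $T$ and every $h>0$. This follows from Fourier inversion.
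* If also $\psi$ is supported in the ball of radius $1/2$ and $h\le\ell$, then $I(x_i\in I_b)\psi\{(\cdot-x_i)/h\}$, in either coordinate of $V_b$, has cost at most $C_\psi h^{-s}$. To see this, multiply its Fourier integral by a smooth cutoff at scale $\ell$ that vanishes outside $U_b$ and equals one within $\ell/2$ of $I_b$.

A *local correction* is a sum $v_W=\sum_bv_b(W)$ with the following properties. Each $v_b(W)\in V_b$ is a symmetric function of the design points in $U_b$, is zero if there are none, and has cost at most $\tau^2$ for each number $k\le K$ of such points. Its residuals are

$$e_i=\tilde G_i-G_i-v_{W,1}(X_i)-v_{W,2}(X_i)G_i .$$

**Lemma B.1.** *Let $g$ and $\tilde g$, which may depend on $n$, be bounded in absolute value by $2$. Suppose that a local correction satisfies $E\{I(\mathcal E)\sum_ie_i^2\}\to0$, uniformly over densities $1/2\le f\le2$. Then there are two priors on $(f,\theta)$, supported on $1/M\le f\le M$ and $\|\theta-(0,1)\|_s\le C\tau$, with the following property. For standard normal errors, the law of the sample under $g$ and one prior, and that under $\tilde g$ and the other, are at total variation distance $o(1)$.*

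**Proof.** *Step 1: one cube.* We construct a signed measure $\nu_b$ on pairs $(\phi,v)$, of total variation at most $C\tau$. Here $v\in V_b$, $\|v\|_s\le C\tau$, and $\phi(x,z)$ equals one for $x\notin U_b$ and lies in any prescribed fixed neighborhood of one. The measure will satisfy

$$F(0)+\int\prod_i\phi(w_i)F(v)\,d\nu_b=F\{v_b(w)\} \tag{7}$$

for every design $w$ with at most $K$ points in $U_b$, and every polynomial $F$ of degree at most $K^2$ in the values of $v$ at those points.

For polynomials of bounded degree in a bounded number of variables, each coefficient is a fixed linear combination of finitely many values, which can be taken in any given open set. Consider

$$\prod_{i=1}^{k'}\Big\{t_0+\sum_{l=1}^kt_la_l(w_i)\Big\},\qquad k'\le K.$$

The coefficient of the monomial $t_1\cdots t_k$ is zero unless $k'=k$. In that case it is $k!$ times the symmetrization of $\prod_ia_i(w_i)$. Extract this coefficient from values near $(1,0,\ldots,0)$, use the symmetry of $v_b$, and sum over $1\le k\le K$. We obtain a single signed measure $\kappa$, of total variation at most $C\tau^2$, such that

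$$v_b(w)=\int\prod_i\phi(w_i)\,v\,d\kappa$$

for all $k'\le K$, with $\|v\|_s\le1$ and $\phi$ as close to one as desired.

Let $F_r$ be the symmetric $r$-linear form of the part of $F$ of degree $r\ge1$. Then

$$F_r\{v_b(w),\ldots,v_b(w)\}=\int\prod_i(\phi^{(1)}\cdots\phi^{(r)})(w_i)\,F_r(v^{(1)},\ldots,v^{(r)})\,d\kappa^{\otimes r}.$$

Now $r!\tau^rF_r(v^{(1)},\ldots,v^{(r)})$ is the coefficient of $t_1\cdots t_r$ in $F(\tau\sum_lt_lv^{(l)})$. Extracting it from values and summing over $r$ gives (7). The total variation is at most $C\sum_{r=1}^{K^2}(\tau^2/\tau)^r\le C\tau$.

*Step 2: two measures on $(f,\theta)$.* Define $\theta\circ v=(\theta_1+\theta_2v_1,\ \theta_2+\theta_2v_2)$. In one *round*, each cube either stays idle or makes a *move* $(\phi_b,v_b)$. The state $(f,\theta)$ then becomes $(f\prod_b\phi_b,\ \theta\circ\sum_bv_b)$.

Start from $f=1$ and $\theta=(0,1)$. Let $\pi_0$ be the positive measure given by $K$ rounds, each with weight $\bigotimes_b(\delta_{\rm idle}+K|\nu_b|)$. Let $\pi_1$ be the signed measure given by these $K$ rounds followed by one round with weight $\bigotimes_b(\delta_{\rm idle}+\nu_b)$.

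The $U_b$ have bounded overlap, so every state satisfies $\|\theta-(0,1)\|_s\le C\tau$. Take the $\phi$ so close to one that $f$ and $f/\int f$ always lie in $[1/M,M]\cap[1/2,2]$.

*Step 3: near positivity.* Call a cube active if it moves at least once. Join two active cubes if their sets $U_b$ meet, and call the connected components clusters. The *record* of a cluster is the ordered list of its nonempty rounds, with their moves but without the round numbers. The final state depends only on the collection of records, since at most one cluster acts at any $x$.

Push $\pi_1$ forward to collections of records. As reference measure, use counting measure for the pattern of moves and $|\nu_b|$ for each move. Round numbers can be assigned separately in different clusters, so the density is a product over clusters. A cluster with $r$ nonempty rounds and $k$ moves, of which $k'\ge1$ are in its last round, contributes

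$$\binom KrK^k\pm\binom K{r-1}K^{k-k'}. \tag{8}$$

The first term counts assignments that avoid round $K+1$, and the second those that use it. If $r\le K$, then $\binom K{r-1}\le K\binom Kr$, and (8) is nonnegative. A negative density therefore requires a cluster with $k>K$ moves.

Multiply $\pi_0$ and the pushed-forward $\pi_1$ by $(\int f)^n$. Call the results $\bar\pi_0$ and $\bar\pi_1$, and their total variations $A_0$ and $A_1$. Deleting a cluster with $k$ moves leaves an admissible collection, and changes $(\int f)^n$ by a factor at most $(1+Ck\ell^d)^n\le C^k$. There are at most $NC^k$ patterns for such a cluster, since the adjacency graph has bounded degree. Its factor (8) is at most $C^k$ in absolute value, and its moves have reference mass at most $(C\tau)^k$. The negative part of $\bar\pi_1$ thus has mass at most

$$A_1N\sum_{k>K}(C\tau)^k=o(A_1). \tag{9}$$

*Step 4: comparison.* Let $q(y|z,\vartheta)$ be the Taylor polynomial of degree $K$, in $\vartheta\in\mathbb R^2$ about $(0,1)$, of the normal density with mean $\vartheta_1+\vartheta_2g(z)$ and variance one. For $|\vartheta-(0,1)|\le C\tau$, its error in $L_1(dy)$ is $O(\tau^{K+1})=o(1/n)$. A product of $n$ such factors therefore has error $o(1)$. Applying (7) to each cube in the last round gives, on $\mathcal E$,

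$$\int\prod_if(w_i)q\{y_i|z_i,\theta(x_i)\}\,d\pi_1=\int\prod_if(w_i)q\{y_i|z_i,(\theta\circ v_w)(x_i)\}\,d\pi_0. \tag{10}$$

Let $\mathbb Q_1$ be the $\bar\pi_1$-mixture of the sample laws with parameters $(f/\int f,\theta,g)$. Let $\mathbb Q_0$ be the $\bar\pi_0$-mixture of those with parameters $(f/\int f,\theta,\tilde g)$. On $\mathcal E$, the left side of (10) is within $o(A_1)$ of $\mathbb Q_1$ in $L_1$.

On the right side, the $i$th normal mean is $\theta_1(x_i)+\theta_2(x_i)\{\tilde g(z_i)-e_i\}$. Removing the $e_i$ changes the conditional normal law by at most $C(\sum_ie_i^2)^{1/2}$ in $L_1$. By hypothesis, the right side is therefore within $o(A_0)$ of $\mathbb Q_0$ on $\mathcal E$.

Since $P(\mathcal E^c)\to0$, we have $\|\mathbb Q_1-\mathbb Q_0\|=o(A_0+A_1)$. By (9), this remains true when $\bar\pi_1$ is replaced by its positive part. Comparing total masses gives $A_1/A_0\to1$, and normalizing gives the two priors. ∎

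To build corrections of small cost we use random rounding. Let $\xi$ have a smooth density supported in $[1,2]$, and put $\chi(t)=P(\xi\ge|t|)$. For a number or vector $t$, let $\langle t\rangle$ be the least power of two $h\ge h_*$ with $|t|\le\xi h$. An independent copy of $\xi$ is used for each quantity rounded. Then

$$|t|/2\le\langle t\rangle\le\max(2|t|,h_*).$$

Also, $P(\langle t\rangle=h_*)=\chi(t/h_*)$, and $P(\langle t\rangle=h)=\chi(t/h)-\chi(2t/h)$ for $h>h_*$. If $t=T(w_i)-T(w_j)$ or $t=T(w_i)$, the facts above show that

$$P(\langle t\rangle=h),\qquad t\,P(\langle t\rangle=h),\qquad t|t|^{-2}P(\langle t\rangle=h) \tag{11}$$

have costs at most $C$, $Ch$ and $C/h$, respectively, the last provided that $h>h_*$.

For each unordered pair put $h_{ij}=\min(\langle X_i-X_j\rangle,\ell)$. On $\mathcal E$ we have $|X_i-X_j|\ge h_{ij}/2$. If $h_{ij}<\ell$, then $|X_i-X_j|\le2h_{ij}\le\ell$. Finally, let $\psi_i(x;h)=\chi\{4(x-X_i)/h\}$. This equals one within distance $h/4$ of $X_i$, and zero at distance $h/2$ or more.

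In the rest of this appendix, $p$ and $\Phi$ are computed with $m=d/s$.

**Lemma B.2.** *Let $|g|,|\tilde g|\le2$ and $D=\tilde g-g$. There is a local correction such that, uniformly over $1/2\le f\le2$,*

$$E\Big\{I(\mathcal E)\sum_ie_i^2\Big\}\le C\tau^{-2-6d/s}\,nE_Q\{\Phi(D_1,1)+\Phi(D_1-D_2,G_1-G_2)\}+o(1).$$

**Proof.** Put $h_i=\min_{j\ne i}h_{ij}$ and $H_{ij}=\min_{l\ne i,j}\min(h_{il},h_{jl})$, with empty minima equal to $\ell$. Call $\{i,j\}$ a *couple* if $h_{ij}\le H_{ij}/8$. Couples are disjoint.

We attach to each point $i$ the following terms, all of the form $v_1(x)+v_2(x)g(z)$. In (b) and (c), $\{i,j\}$ is a couple, $H=H_{ij}$ and $\delta_{ij}=D_i-D_j$.

(a) If $i$ is in no couple, attach $D_i\psi_i(x;h_i)$, provided that $\langle D_i\rangle\le\tau^3h_i^s$.

(b) Attach $\frac12D_j\psi_i(x;H)$, provided that $\langle D_j\rangle\le\tau^3H^s$.

(c) Attach $\frac12\delta_{ij}\psi_i(x;h_i)$, provided that $\langle\delta_{ij}\rangle\le\tau^3h_i^s$. Failing that, attach

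$$\tfrac12\delta_{ij}\,\psi_i(x;H)\,\frac{g(z)-G_j}{G_i-G_j},$$

provided that $\langle\delta_{ij}\rangle\le\tau^3H^s\langle G_i-G_j\rangle$. This last condition forces $\langle G_i-G_j\rangle>h_*$.

Let $v_b(W)$ be the average, over the rounding, of the sum of the terms attached to points in $I_b$. It is symmetric and depends only on the points in $U_b$. For at most $K$ points, the rounded quantities have at most $(\log n)^C$ joint values. For each joint value, its probability times an attached term has cost at most $C\tau^3$, by (11) and the proviso of that term. The total cost is thus at most $\tau^2$, and we have a local correction.

Fix the rounding and a design in $\mathcal E$. Term (a) equals $D_i$ at point $i$. Terms (b) and (c) together equal $D_i/2$ at $i$ and $D_j/2$ at $j$. All these terms vanish at the other design points. Residuals therefore arise only from omitted terms.

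Let $R_i$ be the distance from $X_i$ to its second nearest neighbor, and let $R_{ij}=\min_{l\ne i,j}|X_l-X_i|$, both truncated at $\ell$. If $i$ is in no couple, then $R_i\le18h_i$. Indeed, either $h_i\ge\ell/8$, or an index $j$ attaining $h_i$ has $H_{ij}<8h_i<\ell$. In a couple, both $R_i$ and $R_{ij}$ are at most $3H_{ij}$.

The sum of squared residuals is thus at most a constant times

$$nh_*^2+\sum_iD_i^2I(|D_i|\ge c\tau^3R_i^s)+\sum_{i\ne j}\delta_{ij}^2I(B_{ij}), \tag{12}$$

where $B_{ij}$ is the event

$$|X_i-X_j|\le\ell,\qquad|\delta_{ij}|\ge c\tau^3|X_i-X_j|^s,\qquad|\delta_{ij}|\ge c\tau^3|G_i-G_j|R_{ij}^s .$$

By Jensen's inequality, the same bound holds for the averaged correction.

Condition on all the $Z_i$, and put $\zeta(r)=\min(1,r/\ell)^d$. The $X_i$ are independent with bounded densities, and $n\ell^d\le C$. Hence

$$P(R_i\le r)\le C\zeta(r)^2,\qquad P\{|X_i-X_j|\le\min(r,\ell),\ R_{ij}\le r'\}\le Cn^{-1}\zeta(r)\zeta(r').$$

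Since $\zeta[\{|t|/(c\tau^3)\}^{1/s}]\le C\tau^{-1-3d/s}p(t)$, taking expectations in (12) proves the lemma. ∎

**Proof of Theorem 2.2.** Drop the subscript $n$ from $g$ and $\tilde g$. The function

$$E\{\Phi(S_{123},G_1-G_2)+\Phi(S_{124},G_1-G_2)+\Phi(S_{234},1)\mid Z_3,Z_4\}$$

has mean at most $3J_n^*/n$. By (A3), $|G_3-G_4|\ge c$ with probability at least $c$. By Markov's inequality we can therefore fix $z_3,z_4$ at which this function is at most $CJ_n^*/n$, with $|G_3-G_4|\ge c$ and $|G_3-\tilde G_3|+|G_4-\tilde G_4|=o(1)$.

Choose $c_0,c_1$ so that $D=\tilde g-c_0-c_1g$ vanishes at $z_3$ and $z_4$. Then $c_0\to0$, $c_1\to1$ and $S_{234}=(G_3-G_4)D_2$. One of $|G_2-G_3|$ and $|G_2-G_4|$ is at least $c/2$, so (4) gives

$$|D_1-D_2|\le C(|S_{123}|+|S_{124}|+|G_1-G_2||D_2|).$$

It follows that $nE\{\Phi(D_1,1)+\Phi(D_1-D_2,G_1-G_2)\}\le CJ_n^*$.

Apply Lemmas B.2 and B.1 to $c_0+c_1g$ and $\tilde g$, with $\gamma(2+6d/s)<\eta$. The coefficients $\theta$ for $c_0+c_1g$ correspond to $(\theta_1+c_0\theta_2,c_1\theta_2)$ for $g$, and both pairs lie in $\Theta$ for large $n$. This proves the first assertion.

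If $s\le1$, then $J_n=J_n^*$. If $s>1$ and $s\ge d/2$, split the expectation at $|S|=tn^{-a}$, where $0<t<1$. This gives $J_n^*\le nES^2\le t^2+t^{-2d}J_n$. Taking $t=n^{-\eta/(2d+2)}$ reduces the second assertion to the first. ∎

## Appendix C. Proofs for the Change Point Model

Write $g_{\beta,\lambda}$ for (2), and define

$$\Psi(r)=\Delta^2r^{2\lambda_0-2}p(\Delta r^{\lambda_0-1})p(\Delta/r),\qquad \mathcal I_n(\Delta)=n\sup_{\Delta\le r\le1}r\Psi(r).$$

The next two lemmas hold both for $m=d/\min(s,1)$ and for $m=d/s$.

**Lemma C.1.** *Let $\Delta>0$ be sufficiently small.*

(i) *If $|\beta-\beta_0|\ge\Delta$, then $J_n(g_{\beta_0,\lambda_0},g_{\beta,\lambda})\ge c\,\mathcal I_n(\Delta)$ for every $\lambda\in[\lambda_-,\lambda_+]$.*

(ii) $J_n(g_{\beta_0,\lambda_0},g_{\beta_0+\Delta,\lambda_0})\le C\,\mathcal I_n(\Delta)\log(1/\Delta)$.

**Proof.** Write $y=z-\beta_0$.

(i) It suffices to treat $\Delta\le r\le(1-\beta_+)/4$. Take $z_2<\beta_-$ and $z_3>(1+\beta_+)/2$. With $R=\tilde g/g$ and $y_1>0$, we have

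$$|S|=G_1\tilde G_3\,|1-R(z_1)/R(z_3)|,\qquad G_1-G_2=G_1,\qquad\tilde G_3\ge c.$$

It is enough to show that, for each $z_3$, $|1-R(z_1)/R(z_3)|\ge c\Delta/r$ on a set of $y_1\in[r,4r]$ of measure at least $cr$.

Put $\delta=\beta-\beta_0$. If $\delta\ge2r$, then $R=0$ for $y\in[r,2r]$, and we are done. Otherwise, for $y\in[2r,4r]$,

$$(\log R)'=\frac{A(y)}{y(y-\delta)},\qquad A(y)=(\lambda-\lambda_0)y+\lambda_0\delta .$$

Since $2A(2r)-A(4r)=\lambda_0\delta$, we have $|A|\ge\lambda_0|\delta|/6$ on a subinterval of length $r/2$. There $\log R$ is monotone, with slope at least $c|\delta|/\{r(r+|\delta|)\}\ge c\Delta/(2r^2)$ in absolute value. On half of this subinterval it differs from any given number by at least a constant times $\Delta/r$. This proves (i).

(ii) Let $D=\tilde g-g$, which vanishes for $y\le0$. For $y>0$ and $r=\max(y,\Delta)$,

$$|D|\le C\Delta r^{\lambda_0-1},\qquad|D|\le Cg\Delta/r. \tag{13}$$

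Put $\Psi_i=\Psi\{\max(y_i,\Delta)\}I(y_i>0)$. Then $\Phi(D_i,1)\le\Phi(D_i,G_i)\le C\Psi_i$.

We claim that $\Phi(D_1-D_2,G_1-G_2)\le C(\Psi_1+\Psi_2)$. Assume that $y_1\ge y_2$ and $y_1>0$.

* If $y_1\le4\Delta$, then $|D_1-D_2|\le C\Delta^{\lambda_0}$, and the last factor of $\Psi_1$ is bounded below.
* If $y_1>4\Delta$ and $y_2\ge y_1/2$, Cauchy's mean value theorem gives $|D_1-D_2|\le C|G_1-G_2|\Delta/y_1$.
* If $y_2<y_1/2$, then $G_1-G_2\ge cG_1\ge cG_2$, and we bound the contributions of $D_1$ and $D_2$ separately.

The claim holds in each case. By (4), $\Phi(S,G_1-G_2)\le C(\Psi_1+\Psi_2+\Psi_3)$, and integration proves (ii). ∎

**Lemma C.2.** *We have $\mathcal I_n(n^{-\rho(\lambda_0)})=1$. Also, $\mathcal I_n(t\Delta)\ge t\,\mathcal I_n(\Delta)$ for $1\le t\le1/\Delta$.*

**Proof.** Write $\lambda=\lambda_0$. For the second statement, replace $r$ by $\max(r,t\Delta)\in[r,tr]$. Neither argument of $p$ decreases, and $\Delta^2r^{2\lambda-1}$ is multiplied by at least $t$.

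For the first, put $\Delta=n^{-x}$ and $r=n^{-u}$, with $0\le u\le x$. The logarithm to base $n$ of $nr\Psi(r)$ is

$$1-2x+(1-2\lambda)u-m\{x-a-(1-\lambda)u\}_+-m(x-a-u)_+ . \tag{14}$$

In regimes I and II, with $x=\rho$, the first three terms have maximum zero, at $u=0$ and $u=x$ respectively. Both positive parts vanish there.

In the other regimes $\rho>a$. For $x>a$, (14) is concave in $u$. Its slope is $(m+2)(\lambda_2-\lambda)$ up to $u=x-a$, and then $(m+2)(\lambda_1-\lambda)$. If $\lambda<1$, the slope becomes $1-2\lambda$ after $u=(x-a)/(1-\lambda)$.

A maximizer is therefore $u=0$ in VI and $u=x-a$ in V. At $x=\rho$ we have $\lambda x\le a$ in IV, so a maximizer is $(x-a)/(1-\lambda)$. In III we have $\lambda x>a$, so a maximizer is $u=x$. Substitution in (14) gives zero in each case. ∎

**Proof of Theorem 3.1.** Part (i) follows from Theorem 2.1 and Lemmas C.1(i) and C.2, with $\Delta$ a large multiple of $n^{-\rho}\log n$.

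For the lower bounds, take $\Delta=n^{-\rho-\eta/2}$, $g=g_{\beta_-,\lambda_0}$ and $\tilde g=g_{\beta_-+\Delta,\lambda_0}$. Then $\mathcal I_n(\Delta)\le n^{-\eta/2}$, and it suffices to show that $g$ and $\tilde g$ cannot be tested against each other. Lemma C.1(ii) and Theorem 2.2 give this when $s\le1$ or $s\ge d/2$. With $m=d/s$ they also give part (iii).

There remains the case $\lambda_0\le1$ and $1<s<d/2$, in which $m=d$. We construct another local correction for $D=\tilde g-g$. Call a point *exposed* if $G_i>0$. At the other points $D_i=0$.

Fix an exposed point $i$, and put $u_j=h_{ij}/\ell$. For a set $A$ of other points, let $\Pi(A)$ be the product of the $d$ smallest $u_j$ with $j\in A$, padded with ones if necessary. Let $h/\ell$ be the largest of these $d$ numbers. On $\mathcal E$, the function

$$k_A(x)=\psi_i(x;h)\prod_{j\in A:\,h_{ij}<h}\Big\{1+\frac{(x-X_i)^T(X_i-X_j)}{|X_i-X_j|^2}\Big\}$$

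equals one at $X_i$ and vanishes at the points of $A$. Suppose that all $h_{ij}>h_*$. Expanding the product and using (11), we see that $k_A$ times the probability of the rounded values has cost at most

$$Ch^{-s}(h/\ell)^d/\Pi(A)\le C\ell^{-s}/\Pi(A).$$

Let $A_0$ be the set of all other points, let $A_+$ be the exposed ones among them, and put $t=\langle D_i\rangle/(\tau^3\ell^s)$. Consider the following terms, each available under the stated condition:

$$\begin{aligned}
&D_i\,k_{A_0}(x)&&\text{if }\ \Pi(A_0)\ge t;\\
&D_i\,k_{A_+}(x)\,g(z)/G_i&&\text{if }\ \langle G_i\rangle\Pi(A_+)\ge t;\\
&D_i\,k_{A_0\setminus\{j\}}(x)\,\frac{g(z)-G_j}{G_i-G_j}&&\text{if }\ u_j<1\ \text{ and }\ \langle G_i-G_j\rangle\Pi(A_0\setminus\{j\})\ge t .
\end{aligned}$$

Each equals $D_i$ at point $i$ and zero at all other design points. Attach to $i$ the average of the available terms. Attach nothing if none is available or if some $h_{ij}=h_*$. Since $t>h_*$, every rounded denominator that is used exceeds $h_*$. As in Lemma B.2, each term has cost at most $C\tau^3$ for given rounded values and exposure pattern. Summing over $i$ and averaging over the rounding therefore gives a local correction.

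We now bound the probability that $\mathcal E$ holds and no term is available, given $(X_i,Z_i)$, $\langle G_i\rangle$ and $t<1$. Put $U=\prod_ju_j$. If no term is available, then

$$U<t,\qquad\Pi(A_+)\le2t/G_i,\qquad|G_i-G_j|\le2tu_j/U\ \text{ whenever }u_j<1 .$$

Fix the number $k\le K$ of points with $u_j<1$, their values $u_j$ and their exposure pattern. There are $O\{(\log n)^K\}$ choices. Since $\lambda_0\le1$, we have $Q(g>0,|g-G_i|\le r)\le Cr$ for all $r$. Apply this to the $d$ exposed points with smallest $u_j$ among the $k$, or to all the exposed ones if there are fewer than $d$. As $t/U>1$, each choice has probability at most

$$C(n\ell^d)^kU^d(t/U)^d\,\Pi(A_+)\le Ct^d\min(1,t/G_i).$$

Unless $|D_i|\le h_*$, we have $t\le C\tau^{-4}n^a|D_i|$. Using (13), and the trivial probability bound when $t\ge1$, we obtain

$$E\Big\{I(\mathcal E)\sum_ie_i^2\Big\}\le C\tau^{-4(d+1)}(\log n)^{K+1}\sup_{\Delta\le r\le1}n\Delta^2r^{2\lambda_0-1}p(\Delta r^{\lambda_0-1})\min(1,n^a\Delta/r)+o(1).$$

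The logarithm to base $n$ of the expression under the supremum is (14) with its last $m$ replaced by one. Its slope on $0\le u\le x-a$ is $(m+2)(1-\lambda_0)\ge0$. The supremum is therefore attained where the last factor equals one, and so it is at most $\mathcal I_n(\Delta)\le n^{-\eta/2}$. Choosing $\gamma$ with $8(d+1)\gamma<\eta$ and applying Lemma B.1 completes the proof. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* **89**, 1141-1177.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181-237.

Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* **71**, 1591-1608.

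Delsol, L. and Van Keilegom, I. (2020). Semiparametric M-estimation with non-smooth criterion functions. *Ann. Inst. Statist. Math.* **72**, 577-605.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633-667.

Döring, M. and Jensen, U. (2015). Smooth change point estimation in regression models with random design. *Ann. Inst. Statist. Math.* **67**, 595-619.

Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems - identified case. *Ann. Statist.* **3**, 49-83.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**, 1645-1712.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

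Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* **20**, 1768-1802.

Van Keilegom, I. and Carroll, R. J. (2007). Backfitting versus profiling in general criterion functions. *Statist. Sinica* **17**, 797-816.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768-774.
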